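# Optimal Full-Conditional Bounds for Firing Process Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurate the full conditionals of a firing process network (dependency network) must be, given the accuracy of its tables. Takabatake and Akaho answered this question for the Kullback-Leibler divergence. We strengthen their bound to a ratio inequality and prove that it is complete: the joint law of a true conditional, a table and a model conditional obeys no other constraint. This gives the exact worst-case error for every pair of Rényi orders, and sharp Hellinger and total variation bounds that remain informative when the earlier bound is infinite. We also prove that, for errors of Rényi order at least 1/2, no other method of turning tables into a joint distribution has a better constant.

## 1 INTRODUCTION

This paper aims to find the best possible form of the error bound for firing process networks, also known as dependency networks (Heckerman et al., 2000). All variables have finite ranges.

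Such a network stores one table $\theta_i(X_i|Y_i)$ per node. The tables need not be the conditionals of any joint distribution. The model distribution $\pi'$ is the stationary distribution of the chain that picks node $i$ with probability $c(i)$ and redraws it from its table. Takabatake and Akaho (2012) proved

$$\sum_i c(i)\left\langle\log\frac{\pi(X_i|X_{-i})}{\pi'(X_i|X_{-i})}\right\rangle_\pi\le\sum_i c(i)\left\langle\log\frac{\pi(X_i|X_{-i})}{\theta_i(X_i|Y_i)}\right\rangle_\pi .\tag{1}$$

The left side is their *full-conditional divergence* (FCD). Their latest treatment (2026, Theorem 3) states Eq.(1) for an arbitrary target $\pi$ and examines its tightness numerically. To our knowledge, it remains the strongest bound on these conditionals that assumes nothing about the target. It leaves three gaps:

- It is void once a table gives probability zero to something that $\pi$ allows, however rare. It also does not control Rényi divergences of order above one.
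- It does not tell us which other inequalities hold.
- It does not tell us whether another joint distribution, built from the same tables, could have better guarantees.

We address these gaps as follows. Let $FCD_\gamma(\pi\|\pi')$ and $FCD_\beta(\pi\|\theta)$ be the Rényi versions of the two sides of Eq.(1), with orders $\gamma,\beta\in(0,\infty)$. We prove that the best constant in

$$FCD_\gamma(\pi\|\pi')\le C(\gamma,\beta)\,FCD_\beta(\pi\|\theta)$$

is

$$C(\gamma,\beta)=\begin{cases}1&\beta(2-\gamma)\ge1,\\[3pt]\dfrac{1-\beta}{\beta(1-\gamma)}&\beta(2-\gamma)<1,\ \gamma<1,\\[6pt]\infty&\beta(2-\gamma)<1,\ \gamma\ge1.\end{cases}\tag{2}$$

Eq.(1) is the single point $\gamma=\beta=1$. Eq.(2) is one consequence of a description of all local inequalities that hold for every network. For $\gamma\ge1/2$, we further prove that Eq.(2) is optimal among all methods of combining the tables.

Two related works ask different questions. Muré (2019) studies the stationary distribution as an optimal compromise between the tables, without a target. Lin, Smith and Zhao (2026) bound the joint divergence $KL(\pi'\|\pi)$. They assume an entropy factorization inequality for $\pi$, and they average the table errors under $\pi'$ or bound them uniformly. Our results concern conditionals and need no such assumption.

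Our ratio inequality has the form of the optimality condition for log-optimal portfolios and reverse information projections (Bell and Cover, 1988; Larsson, Ramdas and Ruf, 2024). Passing from such a condition to Rényi bounds by Hölder's inequality is a standard device (see Grünwald and Mehta, 2020). The main work here lies in the converses, Theorems 2 and 4.

Section 2 fixes the notation. Section 3 proves the ratio inequality and its completeness. Section 4 derives the sharp bounds, and Section 5 compares random firing with all other methods. Section 6 applies the bounds to learning and posterior sampling.

## 2 FIRING PROCESS NETWORK

### 2.1 MODEL DISTRIBUTION

Node $i$ has a variable $X_i$, an information source $Y_i\subseteq X_{-i}$, and a firing probability $c(i)>0$. The transition matrix $W$ acts by

$$(pW)(x)=\sum_i c(i)\,p(x_{-i})\,\theta_i(x_i|y_i).$$

Fix a positive initial distribution $p^0$. For $0<\delta<1$, define

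$$\pi'_\delta=\delta\sum_{t\ge0}(1-\delta)^tp^0W^t .$$

This positive distribution is sampled with fewer than $1/\delta$ firings on average. Random stopping is also used to avoid mixing assumptions by Liu et al. (2024).

The entries and the full conditionals of $\pi'_\delta$ are bounded rational functions of $\delta$, so they converge as $\delta\to0$. We take these limits as the definition of $\pi'=\pi'_0$ and of its full conditionals. If $W$ has a unique stationary distribution, it is $\pi'$. The conditionals are the usual ones wherever $\pi'(x_{-i})>0$.

A *target* $\pi$ is any distribution of $X$. The network is *fitted* if $\theta_i(X_i|Y_i)=\pi(X_i|Y_i)$ for all $i$. This is the learning rule of Takabatake and Akaho (2012).

### 2.2 LOCAL TRIPLE

A *triple* $(P,T,Q)$ consists of three distributions on one finite set. With $0/0=0$, put

$$R(P,T,Q)=\sum_a\frac{P(a)T(a)}{Q(a)}.$$

Draw $I\sim c$ and $X\sim\pi$ independently. The *local triple* is the random triple

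$$P=\pi(\cdot|X_{-I}),\qquad T=\theta_I(\cdot|Y_I),\qquad Q=\pi'(\cdot|X_{-I}).$$

Brackets $\langle\cdot\rangle$ denote expectation over $(I,X)$. Let $u=T(X_I)/P(X_I)$ and $v=Q(X_I)/P(X_I)$. Given $(I,X_{-I})$, the value $X_I$ has law $P$. Hence $\langle u\rangle\le1$ and $\langle u/v\rangle=\langle R\rangle$. We define

$$FCD_\gamma(\pi\|\pi')=\frac{\log\langle v^{1-\gamma}\rangle}{\gamma-1},\qquad FCD_\beta(\pi\|\theta)=\frac{\log\langle u^{1-\beta}\rangle}{\beta-1}.$$

At order one these are $\langle-\log v\rangle$ and $\langle-\log u\rangle$, the two sides of Eq.(1). The same definitions apply with any positive distribution in place of $\pi'$. The Rényi divergence $D_\gamma$, the squared Hellinger distance $h$ and the total variation distance $TV$ are recalled in the Appendix.

## 3 THE COMPLETE LOCAL CONSTRAINT

### 3.1 RATIO BOUND

**Theorem 1 (Ratio bound)** For every network, every target and every $0\le\delta<1$, the local triple formed with $\pi'_\delta$ satisfies $\langle R\rangle\le1/(1-\delta)$.

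Proof) For $\delta>0$ we have $\pi'_\delta=\delta p^0+(1-\delta)\pi'_\delta W$. Thus, for every $x$,

$$\sum_i c(i)\frac{\theta_i(x_i|y_i)}{\pi'_\delta(x_i|x_{-i})}=\frac{(\pi'_\delta W)(x)}{\pi'_\delta(x)}\le\frac1{1-\delta}.$$

As $\delta\to0$, each term with a nonzero numerator stays bounded, so its denominator has a positive limit. The inequality therefore also holds at $\delta=0$. Average it over $x\sim\pi$. (End of Proof)

Jensen's inequality now gives $\langle\log(u/v)\rangle\le0$, which is Eq.(1).

### 3.2 STAR NETWORKS

The converse rests on a network with a hub $Z$, leaves $X_1,\dots,X_n$ and uniform $c$. The hub has no input and draws $0$ with probability $1-\eta$, where $0<\eta<1$. Leaf $i$ draws from $T_i$ if $Z=0$ and from $Q_i$ otherwise. Both distributions are positive. Put $g_i=T_i/Q_i-1$.

The next lemma shows that the model conditional of a leaf can be close to $Q_i$ while its table is $T_i$. The mechanism is posterior concentration in a misspecified model, as in Berk (1966).

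**Lemma 1 (Conditionals of a star)** Every full conditional of leaf $i$ under $\pi'$ has the form $(1-\bar\alpha)Q_i+\bar\alpha T_i$ with $\bar\alpha\in[0,1]$. If $Z=0$ and $\sum_{j\ne i}g_j(x_j)\le-\kappa n$ with $\kappa>0$, then

$$\bar\alpha\le n^{-1/2}+4e\,n^2\eta^{-1}e^{-\kappa\sqrt n}.$$

Proof) Let the nodes fire at independent rate-one Poisson times in $(-\infty,0]$. The generator is $(n+1)(W-\mathrm{id})$, so the state at time $0$ has law $\pi'$.

Each leaf last fired an independent exponential time ago. Given the path of the hub, the leaves are therefore independent, with laws $(1-\alpha)Q_j+\alpha T_j$, where

$$\alpha=\int_0^\infty e^{-t}\,1\{Z(-t)=0\}\,dt .$$

Let $\omega$ be the law of $\alpha$ given $Z(0)$. Bayes' rule gives the first claim, with

$$\bar\alpha=\frac{\int\alpha L\,d\omega}{\int L\,d\omega},\qquad L(\alpha)=\prod_{j\ne i}\bigl(1+\alpha g_j(x_j)\bigr).$$

Let $-\tau_1>-\tau_2$ be the last two firing times of the hub. The value drawn at $-\tau_2$ is nonzero with probability $\eta$, independently of these times and of $Z(0)$. In that case

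$$\alpha\le(1-e^{-\tau_1})+e^{-(\tau_2-\tau_1)} .$$

The two summands are independent and uniform on $[0,1]$. Hence $\omega([0,1/n])\ge\eta/(4n^2)$. On this interval $L\ge(1-1/n)^{n-1}\ge1/e$, so

$$\int L\,d\omega\ge\frac{\eta}{4en^2}.$$

The hypothesis gives $L(\alpha)\le e^{-\kappa n\alpha}$. Splitting the numerator at $\alpha=n^{-1/2}$ proves the bound. (End of Proof)

### 3.3 REALIZATION OF LOCAL TRIPLES

Fix a finite set $A$ with $|A|\ge2$. Call a law $\nu$ of triples on $A$ *realizable* if it is the weak limit of the laws of the local triples of some sequence of networks and targets. Nodes with other ranges are allowed if their total firing probability tends to zero.

**Theorem 2 (Completeness)** Let $\nu$ be a finitely supported law of triples on $A$, with $T$ and $Q$ positive.

(a) It is realizable if and only if $\langle R\rangle_\nu\le1$. Stars with uniform $c$, positive tables and all ranges equal to $A$ suffice.

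(b) It is realizable by fitted networks if and only if $\langle R\rangle_\nu\le1$ and $\langle P\,|\,T\rangle_\nu=T$. Trees in which each node has at most one input suffice.

Proof) *Necessity.* The function $R$ is nonnegative and lower semicontinuous, so Theorem 1 passes to weak limits. In a fitted network, $\langle P\,|\,I,Y_I\rangle=T$. Thus $\langle(P-T)\phi(T)\rangle=0$ for every continuous $\phi$, and this also passes to the limit.

*Reduction.* For sufficiency we may assume $\langle R\rangle_\nu=1-2\kappa$ with $\kappa>0$. Indeed, take $a$ uniform in $A$, $P$ the point mass at $a$, $T$ uniform, and $Q=(P+T)/2$. This law has $R<1$ and $\langle P|T\rangle=T$. Mix a small multiple of it into $\nu$ and use a diagonal sequence.

*Part (a).* Choose triples $(P_i,T_i,Q_i)$, $i=1,\dots,n$, from the support of $\nu$, with empirical law tending to $\nu$. Name one letter of $A$ as $0$, and use the star whose hub has the uniform table on $A$. Under the target, let $Z=0$ and let the leaves be independent with laws $P_i$.

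The variables $g_j(X_j)$ are independent and uniformly bounded, with means $R(P_j,T_j,Q_j)-1$. Their average tends to $-2\kappa$ in probability. With probability tending to one, the bound of Lemma 1 therefore applies to every leaf. The local triple at leaf $i$ is then $(P_i,T_i,Q_i+o(1))$. The hub has weight $1/(n+1)$, which proves (a).

*Part (b).* Choose $T_1,\dots,T_n$ among the possible values of $T$, with empirical law tending to the law of $T$. A *key* $k$ is a list of pairs $(P_i^k,Q_i^k)_{i\le n}$. Let $w$ be the law on keys under which the pairs are independent with laws $\nu(\cdot|T_i)$. Keep only keys of positive probability.

Put $\eta=1/\log n$ and define the target as follows.

- Draw a key $K\sim w$.
- Set $Z=0$ with probability $1-\eta$, and $Z=K$ otherwise.
- Draw the leaves independently, from $P_i^K$ if $Z=0$ and from $Q_i^K$ otherwise.

Use the graph $K\to Z\to X_i$. The fitted leaf tables are

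$$\theta_i(\cdot|0)=\sum_kw(k)P_i^k=T_i,\qquad\theta_i(\cdot|k)=Q_i^k .$$

Let $K$ fire with probability $\zeta$, and let the other nodes share the rest equally. Firing the nodes in topological order erases the initial state, so the stationary distribution is unique. Its $K$-marginal is $w$.

Fix $n$ and let $\zeta\to0$. Every limit point of $\pi'$ has $K$-marginal $w$ and is stationary for the chain in which $K$ never fires. Given $K=k$, it is therefore the stationary distribution of the star with tables $T_i,Q_i^k$. This limit is positive on the support of $\pi$, so the leaf conditionals converge there. Choose $\zeta\le(\min w)^n/n$ so small that they are all within $1/n$ of their limits.

Under the target, given $Z=0$, the variables $(P_i^K,Q_i^K,X_i)$ are independent over $i$. The law of large numbers and Lemma 1 apply as in (a). The events $Z\ne0$ and "$I$ is not a leaf" have vanishing probability, which proves (b). (End of Proof)

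Thus every single triple with $R\le1$ supplies a lower bound for fitted networks.

**Corollary 1 (Transfer)** Fix $\beta,\gamma>0$ and a triple $(P,T,Q)$ with $R\le1$, zeros allowed. There is a sequence of fitted trees with

$$FCD_\beta(\pi\|\theta)\to D_\beta(P\|T),\qquad\liminf FCD_\gamma(\pi\|\pi')\ge D_\gamma(P\|Q).$$

The mean $h$ and $TV$ distances within the local triple converge to those of $(P,T,Q)$.

Proof) Adjoin a letter $*$ of probability zero. Mix $Q$ with the uniform distribution, with weight $\tau$ on the latter. Mix $T$ with the point mass at $*$, with weight $2\tau$. Then $R\le(1-2\tau)/(1-\tau)<1$. Perturb $T$ further to be positive and rational. By continuity in the second argument and a diagonal sequence, it suffices to treat such triples.

Split each letter into equal parts so that $T$ becomes uniform. This changes neither $R$ nor any of the divergences. Let $\nu$ be the law of a uniformly random cyclic shift of the resulting triple. Then $\langle P|T\rangle_\nu=T$, and we use the construction in (b).

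On the leaves, $(P,T)$ ranges over a fixed finite set with $T$ positive. For large $n$, we have $1/u\le\log n$ at $Z$ and $1/u\le1/\min w$ at $K$. Their weights are at most $1/n$ and $(\min w)^n/n$, so their contributions vanish for $\beta\ge1$. For $\beta<1$, node $i$ contributes at most $c(i)$ to $\langle u^{1-\beta}\rangle$. This proves the first limit.

The other claims follow from weak convergence. For $\gamma\ge1$ the integrand is nonnegative and continuous on a neighborhood of the support of $\nu$. For $\gamma<1$, and for $h$ and $TV$, it is bounded and continuous. (End of Proof)

### 3.4 ALL VALID INEQUALITIES

**Corollary 2 (Characterization)** Let $F$ be a continuous function of triples on $A$ with $T,Q$ positive, bounded below in $Q$ for each fixed $(P,T)$. The following are equivalent:

- $\langle F\rangle\le0$ for all targets and all networks with ranges $A$ and positive tables.
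- There is $\lambda\ge0$ with $F\le\lambda(R-1)$ for every such triple.

Proof) The second statement implies the first by Theorem 1.

Assume the first. In construction (a), the leaf triples stay in a compact subset of the domain of $F$, and the hub has a fixed pair $(P,T)$. Hence $\langle F\rangle_\nu\le0$ for every finitely supported $\nu$ with $\langle R\rangle_\nu<1$.

The convex hull of the points $(R-1,F)$ thus misses the open quadrant $\{(r,f):r<0<f\}$. A separating line gives $\mu F\le\lambda(R-1)$ with $\mu,\lambda\ge0$, not both zero. Since some triple has $R<1$, we have $\mu>0$. (End of Proof)

**Corollary 3 (Uniqueness of KL)** Let $D(P,Q)\ge0$ be continuous on pairs with $Q$ positive, with $D(Q,Q)=0$. If $\langle D(P,Q)\rangle\le\langle D(P,T)\rangle$ for all targets and networks as in Corollary 2, then $D$ is a multiple of $KL$.

Proof) Take $\lambda$ from Corollary 2. Fix a positive $P$ and put $\phi(Q)=D(P,Q)-\lambda KL(P\|Q)$. Then

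$$\phi(Q)-\phi(T)\le\lambda\sum_aP(a)\left(\frac{T(a)}{Q(a)}-1-\log\frac{T(a)}{Q(a)}\right).$$

Exchanging $Q$ and $T$ shows that $|\phi(Q)-\phi(T)|=O(\|Q-T\|^2)$ locally. So $\phi$ is constant and equals $\phi(P)=0$. Continuity covers the remaining $P$. (End of Proof)

## 4 SHARP UPPER BOUNDS

### 4.1 RÉNYI DIVERGENCES

**Theorem 3 (Upper bound of every order)** If $C(\gamma,\beta)<\infty$, then every network, target and $0\le\delta<1$ satisfy

$$FCD_\gamma(\pi\|\pi'_\delta)\le C(\gamma,\beta)\,FCD_\beta(\pi\|\theta)+\log\frac1{1-\delta}.\tag{3}$$

Moreover, for all $\gamma,\beta,\varepsilon>0$,

$$\sup\{FCD_\gamma(\pi\|\pi'):FCD_\beta(\pi\|\theta)\le\varepsilon\}=C(\gamma,\beta)\,\varepsilon .$$

The supremum is the same over all networks and targets as over fitted trees.

Proof) *Upper bound.* Put $r=u/v$, $\Lambda=1/(1-\delta)$ and $\beta_*=1/(2-\gamma)$. Theorem 1 gives $\langle r\rangle\le\Lambda$. In particular, $v=0$ forces $u=0$. We may assume that the right side of Eq.(3) is finite.

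For $\gamma<1$, write $u^{1-\beta_*}=r^{1-\beta_*}(v^{1-\gamma})^{\beta_*}$. Hölder's inequality gives

$$\langle u^{1-\beta_*}\rangle\le\Lambda^{1-\beta_*}\langle v^{1-\gamma}\rangle^{\beta_*}.$$

For $1<\gamma<2$, write $v^{1-\gamma}=r^{\gamma-1}(u^{1-\beta_*})^{2-\gamma}$. Then

$$\langle v^{1-\gamma}\rangle\le\Lambda^{\gamma-1}\langle u^{1-\beta_*}\rangle^{2-\gamma}.$$

For $\gamma=1$, use $\langle\log r\rangle\le\log\Lambda$. Each case gives Eq.(3) at $\beta=\beta_*$. It extends to $\beta\ge\beta_*$ because $FCD_\beta$ is nondecreasing in $\beta$.

For $\beta<\beta_*<1$, Hölder's inequality and $\langle u\rangle\le1$ give $\langle u^{1-\beta}\rangle\le\langle u^{1-\beta_*}\rangle^{\beta/\beta_*}$. This is the usual comparison of orders (van Erven and Harremoës, 2014):

$$FCD_{\beta_*}(\pi\|\theta)\le\frac{1-\beta}{\beta(1-\gamma)}FCD_\beta(\pi\|\theta).$$

*Lower bound.* By Corollary 1, it suffices to give triples with $R\le1$ and $D_\beta(P\|T)<\varepsilon$ whose $D_\gamma(P\|Q)$ approaches $C\varepsilon$. Let $0<b<1$.

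If $C=1$, take $P=(1,0)$ and $T=Q=(b,1-b)$. Then $R=1$, and both divergences equal $\log(1/b)$.

If $C>1$ and $\beta<1$, take

$$P=(b,1-b,0),\qquad T=(1,0,0),\qquad Q=(b,0,1-b).$$

Here $R=1$ and $D_\beta(P\|T)=\frac{\beta}{1-\beta}\log\frac1b$. Also, $D_\gamma(P\|Q)$ equals $\frac1{1-\gamma}\log\frac1b$ for $\gamma<1$ and is infinite for $\gamma\ge1$.

In the remaining case, $\gamma>1$ and $\beta(2-\gamma)<1$. These two conditions allow us to choose $s>0$ with

$$s(\beta-1)<1,\qquad s(\gamma-1)>2-\gamma.\tag{4}$$

Put $\kappa=(1-b)/2$ and

$$P=(1-\rho,\rho,0),\quad T=(b,\rho^{1+s},1-b-\rho^{1+s}),\quad Q=\left(1-\frac{\rho^{2+s}}\kappa,\frac{\rho^{2+s}}\kappa,0\right).$$

As $\rho\to0$, we get $R\to b+\kappa<1$ and $D_\beta(P\|T)\to\log(1/b)$. Meanwhile

$$\sum_a P(a)^\gamma Q(a)^{1-\gamma}\ge\kappa^{\gamma-1}\rho^{2-\gamma-s(\gamma-1)}\to\infty .$$

(End of Proof)

For example, table error of order $2$ controls model error of order $3/2$ with constant one. No finite order controls model error of order $2$. The stopping cost in Eq.(3) depends on neither the number of nodes nor the mixing time.

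### 4.2 HELLINGER AND TOTAL VARIATION DISTANCES

**Corollary 4 (Bounds without support conditions)** For $0<\varepsilon<1$,

$$\langle h(P,T)\rangle\le\varepsilon\ \Longrightarrow\ \langle h(P,Q)\rangle\le2\varepsilon-\varepsilon^2,\tag{5}$$

$$\langle TV(P,T)\rangle\le\varepsilon\ \Longrightarrow\ \langle TV(P,Q)\rangle\le\sqrt{\varepsilon/2}+\varepsilon/2.\tag{6}$$

Eq.(5) is sharp for every $\varepsilon$, and Eq.(6) for every $\varepsilon\le1/2$, even among fitted trees.

Proof) Eq.(5) and its sharpness are Theorem 3 at $\gamma=\beta=1/2$.

For Eq.(6), let $m(a)=\min(P(a),T(a))$. Since $m^2\le PT$ and $\langle\sum_am(a)\rangle\ge1-\varepsilon$,

$$\left\langle\sum_a\frac{(m(a)-Q(a))^2}{Q(a)}\right\rangle\le\langle R\rangle-2(1-\varepsilon)+1\le2\varepsilon .$$

The Cauchy-Schwarz inequality gives $\langle\|m-Q\|_1\rangle\le\sqrt{2\varepsilon}$. Adding $\langle\|P-m\|_1\rangle\le\varepsilon$ proves Eq.(6).

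For sharpness, put $s=\sqrt{2\varepsilon}$, $q_\pm=\frac12\pm\frac s4$, $m_1=(1+s)q_-$ and $m_2=(1-s)q_+$. The triple

$$P=(m_1,m_2,\varepsilon,0),\quad T=(m_1,m_2,0,\varepsilon),\quad Q=(q_-,q_+,0,0)$$

has $R=1$, $TV(P,T)=\varepsilon$ and $TV(P,Q)=sq_+=\sqrt{\varepsilon/2}+\varepsilon/2$. Apply Corollary 1 at values increasing to $\varepsilon$. (End of Proof)

## 5 OPTIMALITY AMONG ALL METHODS

A *rule* is any map that assigns a positive joint distribution $q$ to a family of positive tables. It need not be a sampler, or even computable. In this section $c$ is uniform.

**Theorem 4 (No better rule)** Suppose that $\gamma\ge1/2$ or $\beta(2-\gamma)\ge1$. If a rule satisfies $FCD_\gamma(\pi\|q)\le C'\,FCD_\beta(\pi\|\theta)$ for all positive tables and all targets, then $C'\ge C(\gamma,\beta)$.

If $C(\gamma,\beta)=\infty$, more is true. For all $\varepsilon,B>0$ there are tables such that every $q$ has a target with $FCD_\beta(\pi\|\theta)\le\varepsilon$ and $FCD_\gamma(\pi\|q)\ge B$.

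Proof) In each case we give tables and finitely many targets such that every $q$ fails on one of them. Since $FCD_\beta(\pi\|\theta)$ is continuous in $\theta$, zeros in the tables can then be removed by a small perturbation.

**Case $C=1$.** Take one binary node with the uniform table. Both point masses have $FCD_\beta(\pi\|\theta)=\log2$, and one of them has $FCD_\gamma(\pi\|q)\ge\log2$.

**Case $C=\infty$.** Lemma 2 in the Appendix gives a set $\Omega$ of states of $n$ nodes, with labels $\ell(x)\in\{0,\dots,n-1\}$. An *$i$-line* is a maximal set of points of $\Omega$ that agree outside coordinate $i$. Every $i$-line has $m$ points labeled $i$, and $(n-1)m$ further points that share one other label.

Fix $0<\kappa<1$. On each $i$-line, let $\theta_i$ spread mass $\kappa$ evenly over the points labeled $i$, and mass $1-\kappa$ evenly over the others. Its remaining rows are arbitrary. The targets are the uniform distributions on the nonempty sets

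$$S_{j,a}=\{x\in\Omega:\ell(x)=j,\ x_j=a\},$$

which partition $\Omega$. For $i\ne j$, an $i$-line that meets $S_{j,a}$ meets it in exactly its points not labeled $i$. A $j$-line meets it in at most one point. Hence

$$u=1-\kappa\ \text{ if }I\ne j,\qquad u=\kappa/m\ \text{ and }\ v=q(X_j|X_{-j})\ \text{ if }I=j.\tag{7}$$

There are $|\Omega|/m$ lines in total, and each point lies on $n$ of them. For each line $F$, the AM-GM inequality gives

$$\log q(F)\ge\log(nm)+\frac1{nm}\sum_{x\in F}\log q(x).$$

Therefore

$$\sum_{x\in\Omega}\log q(x_{\ell(x)}|x_{-\ell(x)})\le\sum_{x\in\Omega}\log q(x)-m\sum_F\log q(F)\le-|\Omega|\log(nm).$$

So some target has $\langle\log v\,|\,I=j\rangle\le-\log(nm)$.

If $\gamma>1$, take $m=\lceil n^s\rceil$ with $s$ from Eq.(4). By Jensen's inequality this target has $\langle v^{1-\gamma}\rangle\ge(nm)^{\gamma-1}/n\to\infty$.

If $\gamma=1$, then $\beta<1$, and we take $m=2^{n^2}$. The other nodes contribute nonnegative amounts, so $FCD_1(\pi\|q)\ge\log(nm)/n\to\infty$.

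In both cases, Eq.(7) gives $FCD_\beta(\pi\|\theta)\to-\log(1-\kappa)$, which is as small as we wish.

**Case $1<C<\infty$.** Here $1/2\le\gamma<1$ and $\beta<1$. Two nodes suffice. Fix $M\ge2$, let $N\to\infty$, and take the oriented bipartite graph $(V,E)$ of Lemma 3 in the Appendix. All asymptotic estimates below are uniform in $q$ and in the vertices.

The two sides of the graph are the ranges of the two variables, so each edge is a state. When one variable is held at a vertex $w$, the table of the other chooses a uniform edge leaving $w$.

For each root $o\in V$, the directed paths from $o$ of length at most $M$ form a tree. Let the target $\pi_o$ give weight proportional to $N^{-k}$ to each tree edge entering depth $k$. The normalizing constant is $M+o(1)$.

A vertex $w$ of depth $1\le k<M$ equals $X_{-I}$ with probability $(1+o(1))N^{-k}/M$. At such a vertex, $P$ gives mass $\frac12+o(1)$ to the incoming tree edge and $(1+o(1))/(2N)$ to each outgoing edge. These vertices have total probability $1-1/M+o(1)$. Thus every root satisfies

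$$\langle u^{1-\beta}\rangle\ge(1-1/M)2^{-\beta}-o(1).\tag{8}$$

Given $q$, put $m_w=\sum_{e\ni w}q(e)$ and $Q_w(e)=q(e)/m_w$. The conditional probability of $e$ given $w$ is at most $Q_w(e)$. Write $e^-$ for the tail of $e$ and $e^+$ for its head.

There are $(1+o(1))N^k$ directed paths of length $k$ ending at a given vertex, and $(1+o(1))N^{k-1}$ ending with a given edge. Averaging over roots and using $|E|=N|V|$, we obtain

$$\operatorname*{avg}_o\langle v^{1-\gamma}\rangle\le\frac1M+o(1)+(1+o(1))\left[\frac12\operatorname*{avg}_e\bigl(2NQ_{e^-}(e)\bigr)^{1-\gamma}+\operatorname*{avg}_eQ_{e^+}(e)^{1-\gamma}\right].\tag{9}$$

Define

$$y_e=N\bigl(Q_{e^-}(e)+Q_{e^+}(e)\bigr),\qquad\lambda_e=\frac{m_{e^+}}{m_{e^+}+m_{e^-}}.$$

Then $\operatorname{avg}_ey_e=1$ and $NQ_{e^-}(e)=y_e\lambda_e$. By Jensen's inequality, the last average in Eq.(9) is at most $N^{\gamma-1}=o(1)$.

Order the vertices by independent exponential variables with rates $m_w$. Then $\lambda_e$ is the probability that $e^+$ precedes $e^-$, so Lemma 3 gives $\operatorname{avg}_e\lambda_e\le\frac12+o(1)$. Since $\gamma\ge1/2$, the weighted AM-GM inequality gives

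$$(2y_e\lambda_e)^{1-\gamma}\le(1-\gamma)y_e+2(1-\gamma)\lambda_e+2\gamma-1 .$$

The average of the right side is at most $1+o(1)$. By Eq.(9), some root has $\langle v^{1-\gamma}\rangle\le\frac12+\frac1M+o(1)$. Combine this with Eq.(8), and let $N\to\infty$ and then $M\to\infty$. We get

$$\frac{\log2}{1-\gamma}\le C'\,\frac{\beta\log2}{1-\beta},$$

which is $C'\ge C(\gamma,\beta)$. (End of Proof)

## 6 LEARNING AND POSTERIOR SAMPLING

### 6.1 LEARNING BY COUNTING

Let the target be the real distribution behind the data, and fix the information sources in advance. If the data miss a cell of positive probability in an observed row, the right side of Eq.(1) is infinite. Eq.(5) still gives a guarantee, even for corrupted data. Below, $|X_i|$ and $|Y_i|$ are the sizes of the ranges.

**Corollary 5 (Finite data)** Draw $N$ independent samples from $\pi$, and replace at most $\eta N$ of them arbitrarily. Form the tables by counting, with unobserved rows arbitrary. Put $a_i=H_\pi(X_i|Y_i)-H_\pi(X_i|X_{-i})$. Then, in expectation over the data,

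$$\mathbb E\,\langle h(P,Q)\rangle\le\sum_ic(i)\left(3a_i+\frac{12|X_i||Y_i|}N\right)+24\eta .$$

Proof) Let $\mu,\tilde\mu,\hat\mu$ be the true, clean empirical and corrupted empirical laws of $(X_i,Y_i)$. We use the facts on $h$ in the Appendix. Since $\hat\mu=\hat\mu(Y_i)\theta_i$, the triangle inequality and marginalization give

$$\sqrt{h(\mu,\pi(Y_i)\theta_i)}\le2\sqrt{h(\mu,\hat\mu)}.$$

Passing through $\pi(X_{-i})\pi(X_i|Y_i)$, we get

$$\sqrt{h(\pi,\pi(X_{-i})\theta_i)}\le\sqrt{a_i/2}+2\sqrt{h(\mu,\tilde\mu)}+2\sqrt\eta .$$

Square this using $(x+y+z)^2\le3(x^2+y^2+z^2)$, and insert $\mathbb E\,h(\mu,\tilde\mu)\le|X_i||Y_i|/(2N)$. Averaging over $i$ bounds $\mathbb E\langle h(P,T)\rangle$. Eq.(5) costs a factor of at most two. (End of Proof)

### 6.2 SAMPLING FROM A POSTERIOR DISTRIBUTION

Clamp some variables $X_f$ at $x_f$ and fire only the others, with $c$ renormalized. Theorem 1 applies to this smaller network with target $\pi(X_{-f}|x_f)$. Averaging over $x_f\sim\pi$ preserves both the ratio bound and $\langle u\rangle\le1$. Hence Eqs.(3), (5) and (6) hold for posterior sampling with the same constants, where the brackets now include the average over $x_f$.

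## 7 CONCLUSION

The bound of Takabatake and Akaho is one member of a family that can be described completely:

- The only constraint on the local triple is $\langle R\rangle\le1$. Fitting the tables adds only $\langle P|T\rangle=T$.
- Eq.(2) gives the exact worst case for all Rényi orders, and trees already approach it.
- For $\gamma\ge1/2$, no rule has a better constant than random firing.

Like Eq.(1), these results control full conditionals and do not assert that the joint distributions are close. The following problems are left open:

- The best constant among all rules when $\gamma<1/2$ and $\beta(2-\gamma)<1$.
- Theorem 2(b) with uniform $c$. Our construction uses one slowly firing node.
- The exact constants for each fixed number of nodes.

## Appendix

### Divergences

The Rényi divergence is

$$D_\gamma(P\|Q)=\frac1{\gamma-1}\log\sum_{a:P(a)>0}P(a)^\gamma Q(a)^{1-\gamma},$$

with $D_1=KL$. We also use $h(P,Q)=1-\sum_a\sqrt{P(a)Q(a)}$ and $TV(P,Q)=\frac12\|P-Q\|_1$. For fixed $P$, all three are continuous in $Q$, with values in $[0,\infty]$.

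The function $\sqrt h$ is a metric and does not increase under marginalization. It satisfies $h\le KL/2$, $h\le TV$ and $h\le\chi^2/2$. By the last inequality, the empirical law of $N$ independent samples on $d$ points has expected $h$-error at most $d/(2N)$.

### A Labeled Set of States

The construction uses retractable groups and their intersection property, an idea taken from the theory of acyclic covers (see Auinger, Bitterlich and Otto, 2022). We include the argument.

**Lemma 2 (Labeled lines)** For all $n\ge2$ and $m\ge1$, there are a nonempty subset $\Omega$ of a product of $n$ finite sets and labels $\ell:\Omega\to\{0,\dots,n-1\}$ with the following property. Every $i$-line consists of $m$ points labeled $i$ and $(n-1)m$ points with a common label different from $i$.

Proof) Let $V$ be a disjoint union of sets $V_0,\dots,V_{n-1}$, each of size $(n-1)m$. Split $V_i$ into blocks $B_{ij}$, $j\ne i$, of size $m$. For each $i$, the sets $V_j\cup B_{ij}$, $j\ne i$, partition $V$ and have size $nm$. Let $\sigma_i$ be a permutation with these sets as its cycles.

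Consider tuples of permutations of $V$ indexed by the subsets $J\subseteq\{0,\dots,n-1\}$. Define $s_i$ by $(s_i)_J=\sigma_i$ if $i\in J$, and $(s_i)_J=\mathrm{id}$ otherwise. Let $\Gamma$ be the finite group generated by all $s_i$. Let $H_j$ be generated by the $s_i$ with $i\ne j$, and $G_i$ by $s_i$ alone. Note that $|G_i|=nm$.

The map $\rho_j(g)_J=g_{J\setminus\{j\}}$ is a homomorphism that kills $s_j$ and fixes $H_j$ pointwise. An element of $\bigcap_{j\ne i}H_j$ is fixed by the composition of the $\rho_j$ with $j\ne i$, and this composition maps $\Gamma$ into $G_i$. Hence $\bigcap_{j\ne i}H_j=G_i$. In the same way, $\bigcap_jH_j$ is trivial.

Map $g\in\Gamma$ to the tuple of cosets $(H_jg)_j$, and let $\Omega$ be the image. This map is injective, and the $i$-lines are the images of the cosets $G_ig$.

Fix $v_0\in V$ and let $J_0$ be the full index set. Give $g$ the label $j$ when $g_{J_0}(v_0)\in V_j$. Along an $i$-line, $g_{J_0}(v_0)$ runs exactly once through a cycle $V_j\cup B_{ij}$ of $\sigma_i$. (End of Proof)

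### An Oriented Graph of Large Girth

**Lemma 3 (Balanced orientation)** Fix $M$. For large $N$, there is an oriented bipartite $2N$-regular graph of girth greater than $2M$ such that:

- All in-degrees and out-degrees lie within $N^{3/4}$ of $N$.
- In every linear order of the vertices, the head precedes the tail for at most a fraction $\frac12+N^{-1/4}$ of the edges.

Proof) Erdős and Sachs (1963) show that, for $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices. Take $d=2N$ and $g=2M+1$, and pass to the bipartite double cover. This preserves the degree and does not lower the girth. We have $\log|V|=O(\log N)$ and $|E|=N|V|$.

Orient the edges independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2|V|e^{-\sqrt N}$. The second fails with probability at most $|V|!\,e^{-2\sqrt N|V|}$. Both tend to zero. (End of Proof)
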